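# Nearly Tight Regret Bounds for Combinatorial Semi-Bandits with Dependent Arms and Realized Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a combinatorial semi-bandit, an agent plays $K$ out of $m$ arms in each of $T$ rounds and sees their outcomes. When the reward is a smooth monotone function of the arm *means*, Merlis and Mannor (2020) showed that its Gini-weighted smoothness determines the optimal regret under arbitrary correlation. We study an agent that is paid on the *outcomes*, through a known function $g$ of their average. For binary arms, this covers every index-invariant reward. We show that the regret is then governed by how well $g$ is approximated by polynomials of degree about $d=\ln T/\ln(m/K)$. For every bounded $g$, we determine the minimax regret up to a factor $C^d$. At horizons polynomial in $m/K$, this factor is a constant independent of $g$ and $K$. Our main lower bound removes the exponential loss at longer horizons, unless the roughness of $g$ is confined to the ends of its domain. In particular, rates that hold uniformly in $K$ correspond to analyticity and Hölder smoothness of $g$. We also prove that the majority of $K$ binary arms forces linear regret for $(m/K)^{K/\mathrm{polylog}K}$ rounds, which is nearly the exponent of exhaustive search.

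**Keywords:** Combinatorial Multi-Armed Bandits, Lower Bounds, Dependent Arms, Polynomial Approximation

## 1. Introduction

In a Combinatorial Multi-Armed Bandit (CMAB), an agent repeatedly chooses a feasible set of $K$ out of $m$ arms. It sees the outcome of each chosen arm ('semi-bandit feedback') and competes with the best fixed set. Many natural payoffs are nonlinear in these outcomes. A route succeeds if its total delay meets a deadline, a committee succeeds if its majority is right, and suppliers are paid for their total output only up to the demand. In the same applications, the outcomes are usually dependent.

Merlis and Mannor (2019, 2020) found the optimal regret under arbitrary dependence for smooth monotone rewards of the arm means. It is $\tilde\Theta(\gamma_g\sqrt{mT})$, where $\gamma_g$ is the Gini-weighted smoothness. However, as their first paper notes, the expected payoff of dependent arms need not be a function of their means. For payoffs of the realized outcomes, the known general rates either assume independence or treat $K$ and the payoff as constants. They cannot tell a payoff that is learned to 1% accuracy in polynomially many rounds from one that requires exhaustive search.

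In this work, we make this distinction for payoffs that are a function $g$ of the average outcome. Let $n=\lfloor m/K\rfloor$ and $d\approx\ln T/\ln n$, and let $E_j(g)$ be the error of the best uniform approximation of $g$ by polynomials of degree $j$. We first show (**Theorems 1 and 2**) that the minimax regret is within a factor $C^{d}$ of
$$\Phi=\max_{1\le j\le \min\{d,K\}}E_{j-1}(g)\min\{T,\sqrt{n^jT}\}.$$

At longer horizons, the factor $C^d$ makes this lower bound uninformative for rough payoffs. Our main result (**Theorem 3**) is a lower bound with a universal constant. For real outcomes, $K\ge Cd/\delta$ and $N=\lceil Cd\ln(2d)/\delta\rceil$, it implies (**Proposition 5**) that every bounded $g$ satisfies
$$\frac{c\,T}{\sqrt d}\,E_N\big(g;[2\delta,1-2\delta]\big)\;\le\;R^*\;\le\;2T\,E_{\lfloor cd\rfloor}(g)+E_0(g)\,T^{3/4}.$$
The factor $\sqrt d$ is not needed for interior jumps, kinks and other power singularities. Finally, we carry the construction over to binary arms (**Theorem 4**). There, the majority reward has linear regret until $d$ reaches $K/\mathrm{polylog}K$, although its regret with independent arms is $\tilde O(\sqrt{mT})$.

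## 2. Related Work

The general CMAB model is due to Chen et al. (2013), and Kveton et al. (2015) gave tight bounds for linear rewards. For nonlinear rewards of the means, Liu et al. (2022) sharpened and extended the Gini-smoothness upper bounds. Chen et al. (2016) introduced rewards of the realized outcomes, including utilities of their sum, for independent arms. Under independence, $\tilde O(\sqrt{mT})$ regret is now known for broad classes of monotone payoffs (Hu and Ghuge, 2026; Zhuo and Nagarajan, 2026; Harada et al., 2026).

Two papers are closest to ours. Simchowitz et al. (2016) proved lower bounds for the maximum of dependent binary arms. They plant a $(K-1)$-wise independent set whose gap is exponentially small in $K$. Chen, Han and Wang (2021) studied a known function of the sum against an adversary, with bandit feedback and all $K$-subsets as actions. They obtained the rate $\sqrt{m^jT}$ for polynomials of degree $j<K$, and $\sqrt{m^KT}$ for other smooth functions. The constant in their lower bound depends on $g$ and $K$ in an unknown way, and they ask for this dependence. We address the corresponding question for semi-bandit feedback and worst-case action sets. Theorem 1 builds on their tensorization, and Theorem 2 on the planting idea of both papers.

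Polynomial approximation is dual to moment matching. This duality is standard in functional estimation (Lepski et al., 1999) and in complexity theory (Linial and Nisan, 1990; Bogdanov et al., 2016). It does not by itself produce a bandit instance, because the laws of exponentially many overlapping actions must be marginals of one distribution, and the agent sees every coordinate. Section 5 overcomes this obstacle. Table 1 lists the resulting rates.

**Table 1.** Minimax regret up to constant factors. Outcomes lie in $[0,1]$ unless stated otherwise.

| Payoff | Horizon | Lower bound | Upper bound |
|---|---|---|---|
| Any bounded $g$, binary or real outcomes | $d=O(1)$ | $\Phi$ | $\Phi$ |
| Worst $g$ with L1 Gini-smoothness $\gamma$ | $d\le K$ | $\gamma T/d$ | $\gamma T/d$ |
| Capped sum, $\min\{x,1/2\}$ | $d\le cK$ | $T/(d\ln 2d)$ | $T/d$ |
| Deadline, $\mathbf 1\{x\le1/2\}$ | $d\le cK$ | $T$ | $T$ |
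| Majority of binary arms | $d\le cK/\ln^8(2K)$ | $T$ | $T$ |

## 3. Preliminaries and Notations

The letters $c,C$ denote positive universal constants whose values may change between occurrences. We write $[L]=\{1,\dots,L\}$ and $\Delta_hg(x)=g(x+h)-g(x)$. The norm $\|\mu\|$ of a signed measure is the total mass of $|\mu|$.

Outcomes lie in $\Omega=\{0,1\}$ or $\Omega=[0,1]$. The average of $K$ outcomes then lies in $\mathcal W=\{0,\frac1K,\dots,1\}$ or $\mathcal W=[0,1]$, respectively. The agent knows the horizon $T$, a bounded Borel function $g:\mathcal W\to\mathbb R$, and an action set $\mathcal S$ of $K$-subsets of $[m]$. In round $t$, a vector $X^{(t)}$ is drawn independently from an unknown and arbitrary distribution $\nu$ on $\Omega^m$. The agent plays $S_t\in\mathcal S$ and observes $(X_i^{(t)})_{i\in S_t}$. The value of an action and the minimax regret are
$$r(S;\nu)=\mathbb E\,g\Big(\frac1K\sum_{i\in S}X_i\Big),\qquad R^*=\max_{\mathcal S}\ \inf_{\text{strategy}}\ \sup_\nu\ \mathbb E\sum_{t=1}^T\Big(\max_{S\in\mathcal S}r(S;\nu)-r(S_t;\nu)\Big).$$
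As in Merlis and Mannor (2020), the reward is fixed and the action set is the worst one. All of our hard action sets consist of the paths through a chain of parallel routes. Throughout,
$$n=\lfloor m/K\rfloor\ge2,\qquad d=\min\{j\ge1:T\le n^j\}.$$

### 3.1 Smoothness Measures

Let $I_\delta=[\delta,1-\delta]$. We use four measures.

1. **Approximation error.** $E_j(g;I)=\min_{\deg p\le j}\sup_I|g-p|$, and $E_j(g)=E_j(g;\mathcal W)$.
2. **Modulus of smoothness.** For $1\le j\le K$, $\omega_j(g)=\sup|\Delta_{h_1}\cdots\Delta_{h_j}g(x)|$. The supremum is over $x,h_i\in\mathcal W$ with $h_i\le\lfloor K/j\rfloor/K$ and $x+\sum_i h_i\le1$.
3. **Modified approximation error.** For real outcomes, $\tilde E_N(g;I)=N\,E_{N+1}(G;I)$, where $G$ is an antiderivative of $g$.
4. **L1 Gini-smoothness.** For differentiable $g$, $\gamma(g)=\sup_x\sqrt{x(1-x)}\,|g'(x)|$.

The last quantity is the maximal L1 Gini-smoothness of the mean-based reward $g(\frac1K\sum_i\mu_i)$. That reward has $\gamma_g=\gamma(g)/\sqrt K$, so its Gini rate is $\gamma(g)\sqrt{nT}$.

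We rely on classical facts from approximation theory (Cheney, 1966; DeVore and Lorentz, 1993). Jackson's inequality states that if $I$ is an interval of length at most 1, $1\le r\le N/2$ and $h^{(r-1)}$ is Lipschitz, then
$$E_N(h;I)\le(2/N)^r\,\|h^{(r)}\|_\infty. \tag{1}$$
Applied to an antiderivative of $g-p$, it gives $\tilde E_N(g;I)\le2E_N(g;I)$. Its trigonometric version, applied to $g(\frac{1+\cos\phi}2)$, gives $E_j(g)\le C\gamma(g)/(j+1)$.

Bernstein proved that $E_N(|x|;[-1,1])=\Theta(1/N)$. By his $L^1$ inequality, the Fejér density $\kappa(x)=(1-\cos x)/(\pi x^2)$ satisfies $\|\kappa^{(j)}\|_1\le1$ for all $j$. Note also that $\kappa\ge c$ on $[-1,1]$.

## 4. Bounds for Polynomial Horizons

We begin with the upper bound, which is proved in Appendix A.

**Theorem 1.** *For every integer $0\le k\le K$,*
$$R^*\le\sum_{j=1}^kC^jE_{j-1}(g)\sqrt{n^jT}+2TE_k(g),$$
*and the last term can be dropped when $k=K$. In particular,*
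$$R^*\le2TE_{\lfloor cd\rfloor}(g)+E_0(g)T^{3/4}.\tag{2}$$

The first lower bound hides a parity among $j$ blocks of arms.

**Theorem 2.** *For every $1\le j\le K$,*
$$R^*\ge\frac{\omega_j(g)}{16\cdot2^j}\min\{T,\sqrt{n^jT}\}.$$

**Proof.** Fix admissible $x,h_1,\dots,h_j$ and let $\omega=\Delta_{h_1}\cdots\Delta_{h_j}g(x)$. Write $K=\sum_{i=1}^j K_i$ with $K_i\ge\lfloor K/j\rfloor$. Choose $x_i\in\mathcal W$ with $x_i\le K_i/K-h_i$ and $\sum_ix_i=x$.

For each $i$, create $n$ blocks of $K_i$ arms. An action $a\in[n]^j$ takes block $(i,a_i)$ for every $i$. The outcomes of block $(i,l)$ are a fixed function of a bit $\xi_{i,l}$, and they sum to $K(x_i+h_i\xi_{i,l})$.

In the reference instance, all bits are fair and independent. Given a strategy, let $a^*$ be an action that it plays at most $T/n^j$ times in expectation on this instance. Multiply the law of the bits by
$$1+\theta\,\mathrm{sign}(\omega)\,(-1)^{j-\sum_i\xi_{i,a_i^*}},\qquad \theta=\tfrac14\min\{1,\sqrt{n^j/T}\}.$$
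Every action other than $a^*$ still sees fair independent bits, and its gap is $\theta2^{-j}|\omega|$.

Each play of $a^*$ contributes $-\frac12\ln(1-\theta^2)\le\theta^2$ to the KL divergence from the reference instance. By the chain rule and Pinsker's inequality (Garivier et al., 2019), the expected fraction of plays of $a^*$ in the new instance is at most $n^{-j}+\theta\sqrt{T/(2n^j)}\le\frac34$. The regret is thus at least $\frac14T\theta2^{-j}|\omega|$. ∎

To compare the two theorems, we need a form of the inequality of Whitney (1957) that also holds on the grid. We prove it in Appendix B.

**Lemma 1.** *For $1\le j\le K$, $E_{j-1}(g)\le C^j\omega_j(g)$.*

**Corollary 1.** *Let $k=\min\{d,K\}$. For every $g$ and both outcome sets, $C^{-k}\Phi\le R^*\le C^k\Phi$.*

The lower bound combines Theorem 2 with Lemma 1. For the upper bound, apply Theorem 1 with degree $d-1$ if $d\le K$, and with degree $K$ otherwise. In both cases, every index $j$ in the sum satisfies $n^j\le T$.

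## 5. Lower Bounds for Long Horizons

We now remove the factor $C^d$. We first give a general lemma that turns a *signed* perturbation into a bandit instance, and then design the perturbation.

Fix integers $L>d$ and $b\ge1$ such that
$$6L^2b\le dK.\tag{3}$$
An action will consist of $L$ blocks of $b$ arms, together with $K-Lb$ arms that are common to all actions. Common arms also appear in the $I$-disjoint problems of Merlis and Mannor (2020). There they are independent of the other arms, whereas here they are strongly correlated with them.

Let $\mathcal X_0,\mathcal X\subset\mathbb R$ with $0\in\mathcal X$. An *encoding* maps each $x_0\in\mathcal X_0$ to outcomes of the common arms, and each $x_i\in\mathcal X$ to outcomes of a block. We denote the resulting payoff by $f(x_0,x_1,\dots,x_L)$.

We work with finite signed measures $\mu$ on triples $(y_0,y,z)\in\mathcal X_0\times\mathcal X^L\times\mathcal X^L$. For $J\subset[L]$, the *$J$-hybrid* of a triple is the vector $x$ with $x_0=y_0$, with $x_i=z_i$ for $i\in J$, and with $x_i=y_i$ otherwise. Let $H_J\mu$ be the image of $\mu$ under this map, and define
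$$D_J\mu=\sum_{J'\subset J}(-1)^{|J\setminus J'|}H_{J'}\mu,\qquad \mathrm{cost}(\mu)=\sum_{J\subset[L]}2^{|J|}\|D_J\mu\|.$$
By Möbius inversion, $H_J=\sum_{J'\subset J}D_{J'}$.

**Lemma 2.** *Let $\psi$ be a signed measure and let $\Lambda\ge|\psi|$ be a nonzero finite measure. Suppose that $\|H_J\psi\|\le\epsilon$ whenever $|J|\le d$, and set $\eta=(4eL/d)^d\epsilon$. Let $p$ be a polynomial in $x$ of degree at most $d$, such that $|f-p|\le A$ at all hybrids of $|\psi|$-almost every triple. Then*
$$R^*\ge\frac T2\cdot\frac{\int(f-p)\,dH_{[L]}\psi-\eta A}{\mathrm{cost}(\Lambda)+\eta}.$$

Thus $\psi$ must be nearly invisible to small hybrids, and it must fit under a measure of bounded cost. We obtain both properties from a product kernel of the kind introduced by Ingham (1934).

**Lemma 3.** *Let $\Gamma\ge2$ be an integer and $B=\Gamma(1+\ln\Gamma)$. There is an entire function $\beta$, nonnegative on $\mathbb R$, with $\beta(t)\ge\frac12$ for real $|t|\le1/(20B)$ and*
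$$|\beta(\zeta)|\le C(1+B|\zeta|)^{-4}\exp\big(-2\Gamma|\zeta|+10B|\mathrm{Im}\,\zeta|\big)\qquad\text{for }|\zeta|\le1 .$$

Both lemmas are proved in Appendix B. We can now state the main result.

**Theorem 3.** *Let $\Omega=[0,1]$ and $0<\delta\le\frac18$. If $K\ge Cd/\delta$ and $N\ge Cd\ln(2d)/\delta$, then every bounded Borel $g$ satisfies*
$$R^*\ge c\,T\,\tilde E_N(g;I_\delta).$$

The idea is to let the average outcome of the planted action follow a rapidly oscillating signed density $u$. Each planted block differs from the ordinary blocks by a small drift, and one random parameter $t$ controls all the drifts. An action that misses most planted blocks sees $u$ blurred by the law of $t$, which nearly erases it.

**Proof.**

**Step 1:** *Fixing the signed perturbation.*

By the Hahn–Banach theorem, there is a signed measure $\sigma$ on $I_\delta$ with $\|\sigma\|\le1$ that annihilates polynomials of degree at most $N+1$ and satisfies $\int G\,d\sigma=E_{N+1}(G;I_\delta)$. Let $u(w)=-N\sigma((-\infty,w])$. This function vanishes outside $I_\delta$. For every bounded $h$ with antiderivative $\bar h$, we have $\int hu=N\int \bar h\,d\sigma$. Using (1) with $r=1$, we get
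$$\|u\|_1\le2,\qquad\|u'\|\le N,\qquad\int gu=\tilde E_N(g;I_\delta),$$
where $u'=-N\sigma$. Moreover, $u$ annihilates polynomials of degree at most $N$.

Let $C_1\ge2$ be an integer and $C_2>0$; both are universal and are fixed below. Set
$$L=C_1d,\qquad\Gamma=6L,\qquad B=\Gamma(1+\ln\Gamma),\qquad M=\frac{C_2B}{NL},\qquad b=\lceil2MK\rceil .$$
If the constant in the theorem is large enough, then $L\le N/2$ and $2ML\le Lb/K\le\delta/(6C_1)$. In particular, (3) holds.

Take $\mathcal X=[-1,1]$, $\mathcal X_0=\mathbb R$ and $\Sigma(x)=x_0+M\sum_{i\ge1}x_i$. A block with value $x_i$ contributes $M(1+x_i)$ to the average outcome. The common arms contribute $x_0-ML$, clipped to $[0,1-Lb/K]$. Hence $f=g\circ\Sigma$ whenever no clipping occurs.

For $|t|\le\frac14$, the map $\tau_t(y)=y+t(1-y^2)$ is an increasing bijection of $[-1,1]$. If $z=\tau_t(y)$, then $(1-2ty)^2=1-4tz+4t^2$. So $\tau_t$ sends the uniform law to the density
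$$\phi_t(z)=\tfrac12(1-4tz+4t^2)^{-1/2}.$$
With $z=\cos\vartheta$, the quadratic factors as $(1-2te^{\mathrm i\vartheta})(1-2te^{-\mathrm i\vartheta})$. Thus $\phi_t(z)$ is analytic in $|t|<\frac12$, and it is bounded by 2 for $|t|\le\frac38$.

Let $\rho$ be the probability density on $[-\frac14,\frac14]$ proportional to $\beta(t)(1-16t^2)^L$. By Lemma 3, the normalizing integral is at least $c/B$, so
$$\rho(t)\le CB(1+B|t|)^{-4}e^{-12L|t|}.\tag{4}$$

Define $\psi_t$ as follows. Take $y$ uniform on $[-1,1]^L$, and independently take $w$ with signed density $u$. Then put $z_i=\tau_t(y_i)$ and $y_0=w-M\sum_iz_i$. Let $\psi=\int\psi_t\,\rho(t)dt$. Since $y_0-ML\in[\delta-2ML,1-\delta]$, no hybrid of $\psi$ is clipped.

**Step 2:** *Dominating the perturbation at constant cost.*

Fix $t\ne0$ and let $\lambda=|t|ML$. Let $\kappa_\lambda=\kappa(\cdot/\lambda)/\lambda$ and $q_t=C(|u|+\lambda|u'|)*\kappa_\lambda$. For a large enough $C$ and all $|v|\le\lambda$,
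$$|u(w+v)|\le\frac1{2\lambda}\int_{w-\lambda}^{w+\lambda}|u|+|u'|\big([w-\lambda,w+\lambda]\big)\le q_t(w).$$
Also, $\|q_t^{(j)}\|_1\le\lambda^{-j}\|q_t\|_1$ and $\|q_t\|_1\le C(1+\lambda N)=C(1+C_2B|t|)$.

Let $\Lambda_t$ give $(y_0,y)$ the density $2^{-L}q_t(\Sigma(y_0,y))$, with $z_i=\tau_t(y_i)$. Under $\psi_t$, the corresponding density is $2^{-L}u\big(\Sigma(y_0,y)+tM\sum_i(1-y_i^2)\big)$. Therefore $|\psi_t|\le\Lambda_t$.

To bound $\|D_J\Lambda_t\|$, take a smooth test function $h$ with $|h|\le1$. For $s=(s_i)_{i\in J}$, let $h_s(y_0,y)$ be the value of $h$ after each $y_i$ with $i\in J$ is replaced by $\tau_{s_i}(y_i)$. The alternating sum that defines $D_J$ is the integral of the mixed derivative $\partial_{s_J}h_s$ over $s\in[0,t]^J$. By the chain rule,
$$\partial_{s_J}h_s=\Big(\prod_{i\in J}a_i\Big)\partial_{y_J}h_s,\qquad a_i=\frac{1-y_i^2}{1-2s_iy_i}.$$
Here $|a_i|\le2$, $|\partial_{y_i}a_i|\le6$, and $a_i$ vanishes at $y_i=\pm1$. We can therefore integrate by parts in each $y_i$, $i\in J$, without boundary terms. Each derivative falls either on $a_i$ or on $q_t\circ\Sigma$. Integrating over $y_0$ first, we obtain
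$$\|D_J\Lambda_t\|\le\|q_t\|_1\big(|t|(6+2M/\lambda)\big)^{|J|}=\|q_t\|_1\,(6|t|+2/L)^{|J|}.$$
Summing over $J$ gives $\mathrm{cost}(\Lambda_t)\le\|q_t\|_1e^{4+12L|t|}$. The measure $\Lambda=\int\Lambda_t\,\rho(t)dt$ dominates $|\psi|$, and by (4),
$$\mathrm{cost}(\Lambda)\le C\int B(1+B|t|)^{-4}(1+C_2B|t|)\,dt\le C(1+C_2).$$

**Step 3:** *Showing that small hybrids see almost nothing.*

Let $|J|\le d\le L/2$. Condition on $(y_i)_{i\notin J}$ and put $\chi=\sum_{i\notin J}(1-y_i^2)$. Since $\mathbb E\chi\ge L/3$, Hoeffding's inequality gives $\Pr(\chi<L/6)\le e^{-L/18}$. This event contributes at most $2e^{-L/18}$ to $\|H_J\psi\|$.

Now suppose that $\chi\ge L/6$. Replace the coordinate $y_0$ of the hybrid by its total $v=\Sigma=w-tM\chi$. This change of variables is invertible, so it preserves the norm. The conditional density of $(z_J,v)$ is
$$\int F(t)\,u(v+tM\chi)\,dt,\qquad F(t)=\rho(t)\prod_{i\in J}\phi_t(z_i).$$
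The function $F$ vanishes to order $L$ at $\pm\frac14$, so its extension by zero has a Lipschitz derivative of order $L-1$.

Consider discs of radius $L/B\le\frac18$ around the points of $[-\frac14,\frac14]$. On these discs, the analytic expression for $F$ is bounded by $CBe^{10L}4^L2^d\le C^L$. Cauchy's estimate gives $\|F^{(L)}\|_1\le(C_3B)^L$, where $C_3$ does not depend on $C_1$ or $C_2$.

Test the density against a function $h(v)$ with $|h|\le1$. The result is $\int u\tilde h$, where $\tilde h(w)=\int F(t)h(w-tM\chi)\,dt$. We have
$$\|\tilde h^{(L)}\|_\infty\le(M\chi)^{-L}\|F^{(L)}\|_1\le(6C_3N/C_2)^L .$$
Since $u$ annihilates polynomials of degree at most $N$, inequality (1) gives $|\int u\tilde h|\le2(12C_3/C_2)^L$. Integrating over $z_J$ costs a factor of at most $2^L$. With $C_2=24eC_3$, we conclude that
$$\|H_J\psi\|\le\epsilon:=4e^{-L/18}.$$

**Step 4:** *Deriving the regret bound.*

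Let $p$ be the best approximation of $g$ of degree $d$ on $[0,1]$. Apply Lemma 2 to $p\circ\Sigma$, with $A=E_d(g)$. The full hybrid has $\Sigma=w$, so the integral in the lemma equals $\int(g-p)u=\tilde E_N(g;I_\delta)$. Also, $\eta=4\big(4eC_1e^{-C_1/18}\big)^d\le1$ for large $C_1$. Hence
$$T\tilde E_N(g;I_\delta)\le CR^*+\eta\,TE_d(g).$$
Theorem 2 and Lemma 1 with $j=d$ give $TE_d(g)\le C_4^dR^*$, for a constant $C_4$ that does not depend on $C_1$. Choosing $C_1$ so that $\eta\le C_4^{-d}$ completes the proof. ∎

For the deadline payoff $g=\mathbf 1\{x\le\frac12\}$, the antiderivative is $\min\{x,\frac12\}$, so $\tilde E_N\ge c$ by Bernstein's estimate. The regret is therefore at least $cT$ as long as $d\le cK$. Up to the constant, this exponent is optimal, since $R^*\le C^K\sqrt{n^KT}$ by Theorem 1.

The proof uses drifts that can be much smaller than one arm. For binary arms, we replace them by random unit steps and integrate along a bent contour in the complex plane. The details are in Appendix C.

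**Theorem 4.** *Let $\Omega=\{0,1\}$, and let the payoff be $\mathbf 1\{\sum_{i\in S}X_i\ge\theta\}$ for an integer $\theta$. If $\min\{\theta,K+1-\theta\}\ge Cd\ln^8(2d)$, then $R^*\ge cT$.*

## 6. Relations Between Smoothness Measures

The upper bound involves $E_N$, while Theorem 3 involves $\tilde E_N$. The following propositions, proved in Appendix D, connect the two.

**Proposition 5.** *Under the assumptions of Theorem 3, $R^*\ge c\,T\,E_N(g;I_{2\delta})/\sqrt d$.*

**Proposition 6.** *If $g$ is continuous and $0<\delta\le\frac18$, then $E_N(g;I_{2\delta})\le C_\delta\sum_{k\ge0}\tilde E_{2^kN}(g;I_\delta)$.*

They yield the remaining rows of Table 1.

**Corollary 2.** *Let $\Omega=[0,1]$.*

1. *Suppose that $E_N(g)$ and $E_N(g;I_{2\delta})$ are both $\Theta(N^{-\alpha})$, for some $\alpha>0$ and $\delta\le\frac18$. If $K\ge Cd/\delta$, then $c_g\,T(d\ln2d)^{-\alpha}\le R^*\le C_g\,Td^{-\alpha}$, where the constants depend only on $g$ and $\delta$.*
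2. *If $d\le K$, the supremum of $R^*$ over all $g$ with $\gamma(g)\le\gamma$ is $\Theta(\gamma T/d)$. The same holds over monotone $g$.*

Thus Gini-smoothness still sets the scale of the worst case. However, the rate changes from $\gamma\sqrt{nT}$ for rewards of the means to about $\gamma T\ln n/\ln T$ for realized rewards.

Because the lower bounds hold for each individual $g$, they can also be read in reverse: a regret guarantee forces regularity of the payoff. Fix $n\ge2$ and let $\bar R(T)$ be the supremum of $R^*$ over $K$, with $m=nK$.

**Corollary 3.** *Let $\Omega=[0,1]$ and let $g$ be continuous.*

1. *If $g$ is analytic on $[0,1]$, then $\bar R(T)=O(T^{1-a})$ for some $a>0$. Conversely, such a bound implies that $g$ is analytic on $(0,1)$.*
2. *If $g\in C^\alpha[0,1]$, then $\bar R(T)=O(T/\ln^\alpha T)$. Conversely, such a bound implies that $g$ is locally $C^{\alpha'}$ on $(0,1)$ for every $\alpha'<\alpha$.*

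## 7. Summary and Future Work

We bounded the minimax regret of semi-bandits with arbitrarily dependent arms, for every payoff that is a function of the average outcome. At polynomial horizons, the bounds match up to constants. At longer horizons, they nearly match when the roughness of the payoff is in the interior of its domain. Three questions remain open.

**Roughness at the endpoints:** Theorem 3 does not see the coverage payoff $g=\mathbf 1\{x>0\}$ on binary arms. For $d\le K$, Theorem 2 gives only $R^*\ge2^{-d}T/16$. Theorem 1 guarantees a small constant regret per round only when $d$ is of order $\sqrt K$, the approximate degree of this function (Paturi, 1992).

**The remaining logarithms:** We do not know whether the factors $\ln d$ in Theorem 3 and $\ln^8d$ in Theorem 4 can be removed.

**Specific action sets and computation:** Our lower bounds choose the action set, and sets such as all $K$-subsets may be easier. Our upper bound is information-theoretic, and we make no claim about its running time.

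## Appendix A. Proof of the Upper Bound

**Linearization.** Let $p_j$ be the best approximation of $g$ of degree $j$, and let $q_j=p_j-p_{j-1}$. Then $|q_j|\le2E_{j-1}(g)$ on $\mathcal W$. With $h=\lfloor K/j\rfloor/K\ge1/(2j)$, Newton's formula reads
$$q_j(x)=\sum_{l\le j}\frac{\Delta_h^lq_j(0)}{l!\,h^l}\prod_{i<l}(x-ih).$$
Hence the monomial coefficients $c_l$ of $q_j$ satisfy $\sum_l|c_l|\le 2E_{j-1}(g)\sum_l(8j)^l/l!\le A_j$, where $A_j=2e^{8j}E_{j-1}(g)$. Moreover,
$$q_j\Big(\frac1K\sum_{i\in S}X_i\Big)=K^{-j}\sum_{(i_1,\dots,i_j)\in S^j}\ \sum_{l\le j}c_lX_{i_1}\cdots X_{i_l}.$$

For each $1\le j\le k$, introduce a group of $N_j=m^j$ features, one for each $j$-tuple of arms. An action $S$ activates the $s_j=K^j$ tuples in $S^j$. The loss of a tuple is $K^{-j}(A_j-\sum_lc_lX_{i_1}\cdots X_{i_l})$. It lies in $[0,\ell_j]$ with $\ell_j=2A_jK^{-j}$, and it is observed whenever the tuple is active.

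The total loss of an action is a constant minus its payoff under $p_k$. Replacing $g$ by $p_k$ changes the regret against any fixed action by at most $2TE_k(g)$. If $k=K$, we instead represent $g-p_K$ exactly by one more group, with one feature per action. For this group, $s=1$, $N\le(2en)^K$ and $\ell=2E_K(g)$.

**The linear problem.** We use a weighted form of the square-root potential of Audibert et al. (2014). Discard features that are never active and groups with $\ell_j=0$. On the convex hull of the activation vectors, run follow-the-regularized-leader with
$$\Psi(x)=-2\sum_ew_e\sqrt{x_e},\qquad w_e=\ell_j\sqrt T\ \text{ for $e$ in group $j$}.$$
The iterates $x_t$ have positive coordinates. Play a random action whose mean activation vector is $x_t$, and use the importance-weighted loss estimates $\hat\ell_t\ge0$.

By the standard bound (Lattimore and Szepesvári, 2020, Chapter 28), the expected regret is at most
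$$\max\Psi-\min\Psi+\sum_t\mathbb E\big[\langle\hat\ell_t,x_t-x_{t+1}\rangle-D_\Psi(x_{t+1},x_t)\big],$$
where $D_\Psi$ is the Bregman divergence. In one coordinate, $x-y\le2\sqrt x(\sqrt x-\sqrt y)$ gives
$$\hat\ell\,(x-y)-w\frac{(\sqrt x-\sqrt y)^2}{\sqrt x}\le\frac{\hat\ell^2x^{3/2}}w .$$
In group $j$, the conditional expectation of $\hat\ell_e^2$ is at most $\ell_j^2/x_e$, and $\sum_e\sqrt{x_e}\le\sqrt{N_js_j}$. The regret is thus at most $3\sum_j\ell_j\sqrt{N_js_jT}$. Since $m/K\le2n$, this proves the first claim.

For (2), take $k=\min\{K,\lfloor cd\rfloor\}$. If $k\ge1$, then $T\ge n^{d/2}$, so $\sum_{j=1}^kC^jn^{j/2}\le T^{1/4}$ when $c$ is small enough. ∎

## Appendix B. Technical Lemmas

**Proof of Lemma 1.** Rescale $\mathcal W$ to $\{0,\dots,K\}$ or $[0,K]$, and write $\omega=\omega_j(g)$. In the discrete case with $K\le16j$, Newton's formula with unit steps has remainder at most $\binom Kj\omega\le2^{16j}\omega$, and we are done.

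Otherwise, let $b=\lfloor K/(8j)\rfloor$ in the discrete case and $b=K/(8j)$ in the continuous case. Then $K/(16j)\le b\le\lfloor K/j\rfloor$. Let $Ah(x)$ be the mean of $h(x+v)$ over $v\in\mathcal W\cap[0,b)$. Let $\partial$ be the unit forward difference or the derivative, respectively. Then $\partial A=\Delta_b/b$ and $|(1-A)^jg|\le\omega$. On $\mathcal W\cap[0,3K/4]$,
$$g=\sum_{k=0}^{2j}\binom{2j}kA^k(1-A)^{2j-k}g .$$
The terms with $k\le j$ contain the factor $(1-A)^j$, so their sum is bounded by $8^j\omega$. The other terms contain $A^j$, so their sum $g_1$ satisfies $|\partial^jg_1|\le8^jb^{-j}\omega$. By Taylor's or Newton's formula, $g_1$ is within $(8K/b)^j\omega/j!\le C^j\omega$ of a polynomial $p$ of degree less than $j$.

Thus $|g-p|\le C^j\omega$ on $\mathcal W\cap[0,3K/4]$. By reflection, a polynomial $\bar p$ does the same on $\mathcal W\cap[K/4,K]$. The overlap contains $j$ points of spacing $b$. Newton interpolation at these points bounds $|p-\bar p|$ on $[0,K]$ by $2C^j\omega\sum_l(2K/b)^l/l!\le2e^{32j}C^j\omega$. Hence $p$ approximates $g$ on all of $\mathcal W$. ∎

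**Proof of Lemma 2.** We first show that a single term $D_J\mu$ can be cancelled. Specifically, for every $\mu$ and $J\ne\emptyset$, there is a measure $\pi_J(\mu)\ge0$ of mass $2^{|J|}\|D_J\mu\|$ such that
$$D_J\pi_J(\mu)=-D_J\mu,\qquad D_{J'}\pi_J(\mu)=0\quad\text{for }J'\notin\{\emptyset,J\}.$$

Let $\sigma=-D_J\mu$, and let $P_i$ reset coordinate $i$ to 0. For $i\in J$, the terms of $P_i\sigma$ cancel in pairs, so $\sigma=\prod_{i\in J}(1-P_i)\sigma$. For $\xi\in\{0,1\}^J$, let $x^\xi$ be $x$ with the coordinates in $\{i:\xi_i=1\}$ reset. The identity then reads
$$\sigma=\int\sum_\xi(-1)^{|\xi|}\delta_{x^\xi}\,\sigma(dx).$$

To define $\pi_J(\mu)$, take $x$ according to $2^{|J|}|\sigma|$. Draw $\xi$ uniformly. Independently, draw $\xi'$ uniformly among the vectors for which $(-1)^{|\xi'|}$ is the sign of $\sigma$ at $x$. Put $(y_0,y)=x^\xi$ and $(y_0,z)=x^{\xi'}$. The bit vector of a $J'$-hybrid is uniform unless $J'\supset J$, in which case it equals $\xi'$. Hence $H_{J'}\pi_J(\mu)=H_\emptyset\pi_J(\mu)+\mathbf 1\{J'\supset J\}\sigma$, which proves the claim.

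Now consider the nonnegative measure
$$\mu=\Lambda+\psi+\sum_{J\ne\emptyset}\pi_J(\Lambda)+\sum_{1\le|J|\le d}\pi_J(\psi).$$
We have $\sum_{|J|\le d}2^{|J|}\|D_J\psi\|\le4^d(eL/d)^d\epsilon=\eta$, so $\|\mu\|\le\mathrm{cost}(\Lambda)+\eta$. By construction, $H_J\mu=H_\emptyset\mu$ for $|J|\le d$, and
$$H_{[L]}\mu-H_\emptyset\mu=\sum_{|J|>d}D_J\psi .$$
The right side annihilates $p$, because each monomial of $p$ omits a coordinate of $J$. It also differs from $H_{[L]}\psi$ by at most $\eta$ in norm. Therefore,
$$\int f\,d(H_{[L]}\mu-H_\emptyset\mu)\ge\int(f-p)\,dH_{[L]}\psi-\eta A.$$
We may assume that the right side is positive. Normalize $\mu$ to a probability measure, and let $\Delta$ be the resulting value of the left side.

For each $i\in[L]$, create $n'=1+\lfloor(m-K)/(Lb)\rfloor\ge nK/(2Lb)$ blocks. An action $a\in[n']^L$ takes the common arms and the blocks $(i,a_i)$. In instance $a^*$, each round draws $(y_0,y,z)\sim\mu$. The common arms encode $y_0$, block $(i,a_i^*)$ encodes $z_i$, and every other block $(i,l)$ encodes $y_i$. In the reference instance, all blocks $(i,l)$ encode $y_i$.

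Call an action *blind* if it agrees with $a^*$ in at most $d$ places. A blind action has the same feedback law in both instances, and its gap is at least $\Delta$. Hence the probability that all $T$ actions are blind is the same in both instances.

Choose $a^*$ uniformly. In the reference instance, it is independent of the actions. By (3), the probability that some action is not blind is at most
$$T\binom L{d+1}(n')^{-d-1}\le n^d\Big(\frac{2eL^2b}{dnK}\Big)^{d+1}\le\frac12 .$$
For some $a^*$, the regret is therefore at least $T\Delta/2$. ∎

**Proof of Lemma 3.** With $\mathrm{sinc}\,\zeta=\sin\zeta/\zeta$, let
$$\beta(\zeta)=\mathrm{sinc}^4(B\zeta)\prod_{k=1}^\Gamma\mathrm{sinc}^2(e\Gamma\zeta/k).$$
The frequencies, counted with multiplicity, sum to at most $(4+2e)B\le10B$. Since $\mathrm{sinc}\,t\ge1-|t|$, we get $\beta(t)\ge1-10B|t|$ for $|t|\le1/(20B)$.

For the upper bound, use $|\mathrm{sinc}\,\zeta|\le e^{|\mathrm{Im}\,\zeta|}\min\{1,1/|\zeta|\}$. Each of the $\lfloor\Gamma|\zeta|\rfloor$ indices $k\le\Gamma|\zeta|$ contributes a factor of at most $e^{-2}$, apart from the exponential term. ∎

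## Appendix C. Proof of the Lower Bound for Binary Arms

We prove Theorem 4.

**Step 1:** *Fixing the encoding and the signed perturbation.*

We choose a large constant $C_0$ and then a large constant $C_1$. Set
$$\Gamma=\lceil C_1d\ln2d\rceil,\quad B=\Gamma(1+\ln\Gamma),\quad s_0=\frac{\Gamma}{C_0B},\quad L=\Big\lceil\frac{100B}{s_0}\Big\rceil,\quad b=\Big\lceil\frac{4L}\Gamma\Big\rceil .$$
Both $Bs_0$ and $Ls_0^2$ are at most $101\Gamma/C_0$. Also, $L=O(d\ln^32d)$ and $b=O(\ln^22d)$. The assumption of the theorem thus gives (3), as well as $Lb<\theta\le K-Lb$.

Take $\mathcal X=\{0,\dots,b\}$, $\mathcal X_0=\mathbb Z$ and $\Sigma(x)=\sum_{i\ge0}x_i$. A block with value $x_i$ contains $x_i$ ones. The number of ones among the common arms is $x_0+\theta$, clipped to $[0,K-Lb]$. Clipping never moves the total across the threshold, so $f=\mathbf 1\{\Sigma\ge0\}$.

For $|t|\le\frac12$, let $P_t$ be the Markov kernel on $\mathcal X$ that moves by $\mathrm{sign}(t)$ with probability $|t|$, unless the move would leave $\mathcal X$. Define the complex measures
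$$e_s(y)=\frac{e^{\mathrm isy}}{b+1},\qquad v_s=\sum_{y<b}e_s(y)(\delta_{y+1}-\delta_y).$$
Since $e_s(y+1)=e^{\mathrm is}e_s(y)$, upward and downward steps change $e_s$ by multiples of the same measure:
$$e_sP_t=e_s+\zeta_s(t)\,v_s,\qquad \zeta_s(t)=\begin{cases}t,&t\ge0,\\ te^{\mathrm is},&t<0.\end{cases}\tag{5}$$

Let $\sigma_s=\sum_yv_s(y)e^{-\mathrm isy}=\frac b{b+1}(e^{-\mathrm is}-1)$ and $Z=\int_{-1/2}^{1/2}\beta\ge c/B$. Define
$$F_s(\zeta)=Z^{-1}\beta(\zeta)(1+\zeta\sigma_s)^{-L}.$$
Fix a smooth probability density $\varphi$ supported on $[1,2]$. Let $\hat u(s)=(1-e^{\mathrm is})s_0^{-1}\varphi(s/s_0)$ and
$$u_t(w)=\int\hat u(s)\,F_s(\zeta_s(t))\,\zeta_s'(t)\,e^{\mathrm isw}\,ds,\qquad w\in\mathbb Z .$$
The measure $\psi_t$ gives $(y_0,y)$ the weight $(b+1)^{-L}u_t(\Sigma(y_0,y))$, and draws each $z_i$ independently from $P_t(y_i,\cdot)$. Let $\psi=\int_{-1/2}^{1/2}\psi_t\,dt$. This measure is complex, and we take its real part at the end.

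For complex $|s|\le3s_0$ and $|\zeta|\le1$, we have $\ln|1+\zeta\sigma_s|=\frac b{b+1}\mathrm{Im}(s\zeta)+O(s_0^2|\zeta|)$. Lemma 3 then gives
$$|F_s(\zeta)|\le\frac{CB}{(1+B|\zeta|)^4}\exp\Big(-2\Gamma|\zeta|+10B|\mathrm{Im}\,\zeta|-\tfrac{bL}{b+1}\mathrm{Im}(s\zeta)+CLs_0^2|\zeta|\Big).\tag{6}$$

**Step 2:** *Dominating the perturbation at constant cost.*

For $t\neq0$, let $r_t=\min\{s_0,1/(L|t|)\}$, and let $s$ be within distance $r_t$ of $[s_0,2s_0]$. Then $\zeta_s(t)=t(1+O(s_0))$ and $L|\mathrm{Im}(s\zeta_s(t))|\le1+CLs_0^2|t|$. For large $C_0$, (6) yields
$$|F_s(\zeta_s(t))\zeta_s'(t)|\le\rho(t):=CB(1+B|t|)^{-4}e^{-\Gamma|t|}.$$
By Cauchy's estimate, the $j$-th derivative in $s$ of $\hat u(s)F_s(\zeta_s(t))\zeta'_s(t)$ is bounded by $C\rho(t)r_t^{-j}$ for $j\le2$. Integrating by parts twice gives
$$|u_t(w)|\le Cs_0\rho(t)(1+r_t|w|)^{-2}.\tag{7}$$

Let $\bar\kappa=\kappa*(1+|\cdot|)^{-2}$. It satisfies $\bar\kappa(x)\ge c(1+|x|)^{-2}$ and $\|\bar\kappa^{(j)}\|_1\le2$ for all $j$. Thus $q_t(w)=Cs_0\rho(t)\bar\kappa(r_tw)$ dominates $|u_t|$. Writing differences as integrals of derivatives, we get, for all $j\ge0$,
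$$\sum_w|\Delta_1^jq_t(w)|\le Cs_0\rho(t)\,r_t^{j-1}\le C\rho(t)(1+B|t|)\,r_t^j .$$
For $j=0$, this uses $\sum_w\bar\kappa(rw)\le\|\bar\kappa\|_1/r+\|\bar\kappa'\|_1$.

Define $\Lambda_t$ like $\psi_t$, with $q_t$ in place of $u_t$. Then $D_J\Lambda_t$ is obtained by applying $P_t-1$ in each coordinate of $J$ to the weights $(b+1)^{-L}q_t(\Sigma)$. Consider a point at which exactly $j$ of these coordinates lie outside $\{0,b\}$. The weight there is $\pm|t|^{|J|}(b+1)^{-L}$ times a translate of $\Delta_1^jq_t$, evaluated at $\Sigma$. Summing over $x_0$ first gives
$$\|D_J\Lambda_t\|\le C\rho(t)(1+B|t|)\big(|t|r_t+2|t|/b\big)^{|J|}.$$
Hence $\mathrm{cost}(\Lambda_t)\le C\rho(t)(1+B|t|)e^{2+\Gamma|t|}$. The measure $\Lambda=\int\Lambda_t\,dt$ dominates $|\psi|$, and $\mathrm{cost}(\Lambda)\le C$.

**Step 3:** *Showing that small hybrids see almost nothing.*

Let $\mathcal C_s$ be the path traced by $\zeta_s(t)$, from $-e^{\mathrm is}/2$ through 0 to $\frac12$. By (5),
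$$H_J\psi(x)=\int\hat u(s)e^{\mathrm isx_0}\prod_{i\in[L]\setminus J}e_s(x_i)\int_{\mathcal C_s}F_s(\zeta)\prod_{i\in J}\big(e_s(x_i)+\zeta v_s(x_i)\big)\,d\zeta\,ds.\tag{8}$$
The inner integrand is analytic in the unit disc. We may therefore replace $\mathcal C_s$ by the arc $\{e^{\mathrm i\alpha}/2:0\le\alpha\le\pi+s\}$.

On the part of the arc with $\mathrm{Im}\,\zeta\ge0$, the third term in the exponent of (6) outweighs the second, because $\frac{bL}{b+1}s\ge50B$. On the rest of the arc, $|\mathrm{Im}\,\zeta|\le s_0$, so both terms are $O(\Gamma/C_0)$. Thus $|F_s|\le CBe^{-\Gamma/2}$ on the whole arc.

Since $|v_s(x_i)|\le2/(b+1)$, it follows that for $|J|\le d$,
$$|H_J\psi(x)|\le(b+1)^{-L}\,2^dCBe^{-\Gamma/2}.$$
Sum this bound over all $x$ with $|x_0|\le Q:=2Lb+e^{\Gamma/4}$. By (7) and $r_t\ge1/L$, the mass of $|\psi|$ on $\{|y_0|>Q\}$ is at most $CL^2/Q$. As $L$, $b$ and $B$ are bounded by fixed polynomials in $\Gamma$, we obtain
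$$\|H_J\psi\|\le\epsilon:=C2^de^{-\Gamma/5}.$$
For large $C_1$, this gives $\eta=(4eL/d)^d\epsilon\le\frac14$.

**Step 4:** *Deriving the regret bound.*

Take $J=[L]$ in (8) and sum over all $x$ with $\Sigma(x)=w$. The product contributes $(1+\zeta\sigma_s)^L$, which cancels the last factor of $F_s$. Hence
$$H_{[L]}\psi(\Sigma=w)=\int\hat u(s)\,\Theta(s)\,e^{\mathrm isw}\,ds,\qquad\Theta(s)=\frac1Z\int_{\mathcal C_s}\beta(\zeta)\,d\zeta .$$
Deform $\mathcal C_s$ to the short arc from $-e^{\mathrm is}/2$ to $-\frac12$, followed by the real segment $[-\frac12,\frac12]$. By Lemma 3, $\Theta(s)=1+O(Be^{-\Gamma/2})$.

Let $V(w)=\int s_0^{-1}\varphi(s/s_0)\Theta(s)e^{\mathrm isw}ds$, which tends to 0 as $w\to\infty$. The last display equals $V(w)-V(w+1)$, so
$$\int f\,dH_{[L]}\psi=V(0)=1+O(Be^{-\Gamma/2}).$$
For large $C_1$, its real part is at least $\frac12$. Applying Lemma 2 to $\mathrm{Re}\,\psi$, with $p=0$ and $A=1$, gives $R^*\ge cT$. ∎

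## Appendix D. Relations Between the Smoothness Measures

**Proof of Proposition 5.** We average central differences over their step, as in Foucart et al. (2009). Let $w_k=4^{-d}\binom{2d}{d+k}$ and $h_0=\delta/d$. For $x\in I_{2\delta}$ and $0\le h\le h_0$, Theorem 2 with $j=2d$ gives
$$\Big|\sum_{|k|\le d}(-1)^kw_k\,g(x+kh)\Big|\le16R^*/T.$$
Average over $h\in[0,h_0]$. For $k\ne0$, the value $g(x+kh)$ becomes $(G(x+kh_0)-G(x))/(kh_0)$. If we replace $G$ by its best approximation of degree $N+1$ on $I_\delta$, these terms become polynomials of degree at most $N$.

Since $w_k\le w_0$ and $w_0\ge c/\sqrt d$, we get
$$E_N(g;I_{2\delta})\le\frac{C\sqrt d\,R^*}T+\frac{4d(1+\ln d)}{\delta N}\,\tilde E_N(g;I_\delta).$$
By Theorem 3 and the assumption on $N$, the last term is at most $CR^*/T$. ∎

**Proof of Proposition 6.** Assume that the sum is finite. Let $P_k$ be the best approximation of $G$ of degree $2^kN+1$ on $I_\delta$. By Bernstein's inequality, a polynomial of degree $l$ that is bounded by 1 on $I_\delta$ has derivative at most $C_\delta l$ on $I_{2\delta}$. Hence $|P_{k+1}'-P_k'|\le C_\delta\tilde E_{2^kN}(g;I_\delta)$ on $I_{2\delta}$. The derivatives $P_k'$ thus converge uniformly there, and their limit is $G'=g$. Since $P_0'$ has degree at most $N$, the claim follows. ∎

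**Proof of Corollary 2.** Both upper bounds follow from (2) and $T\ge2^{d-1}$. For the second, we also use $E_j(g)\le C\gamma/(j+1)$.

For the first lower bound, let $N=\lceil Cd\ln(2d)/\delta\rceil$. The terms of the sum in Proposition 6 are at most $C_g(2^kN)^{-\alpha}$, and the sum is at least $c_gN^{-\alpha}$. So one of its first $O_g(1)$ terms is $\Omega_g(N^{-\alpha})$, and Theorem 3 applies to that term.

For the second, let $h=\lfloor K/d\rfloor/K\ge1/(2d)$ and $g(x)=\gamma\big(x+\frac h\pi\cos\frac{\pi x}h\big)$. This function is monotone, with $\gamma(g)\le\gamma$ and $2^{-d}|\Delta_h^dg(0)|\ge\gamma h/6$. Theorem 2 with $j=d$ gives the claim. ∎

**Proof of Corollary 3.** The direct statements follow from (2) and two classical estimates. The error $E_j(g)$ decays geometrically for analytic $g$, and it is $O(j^{-\alpha})$ for $g\in C^\alpha[0,1]$.

For the first converse, apply Theorem 2 with $K=j$ and $T=n^j$. It gives $|\Delta_h^jg(x)|\le A(2n^{-a})^j$ for some constant $A$, for all $j\geq1$ and all $0\le x\le x+jh\le1$. Beurling's theorem (Neuberger, 1993) states that a continuous function on an interval is analytic in its interior if all its $j$-th differences are bounded by $A\varrho^j$, for some $\varrho<2$ and every $j$. This proves the claim.

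For the second converse, fix $\delta$. Given a large $N$, apply Theorem 3 with $d=\lfloor c\delta N/\ln N\rfloor$, $T=n^d$ and a large $K$. It gives $\tilde E_N(g;I_\delta)=O((\ln N/N)^\alpha)$. By Proposition 6, $E_N(g;I_{2\delta})$ satisfies the same bound. Bernstein's inverse theorem states that, for non-integer $\alpha'$, the bound $E_N(g;I)=O(N^{-\alpha'})$ implies that $g$ is locally $C^{\alpha'}$ in the interior of $I$. Since $\delta$ is arbitrary, the claim follows. ∎
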